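# The Price of Bounded Memory for Reward Machines in Equilibrium Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In equilibrium design, a designer pays the agents of a given game in order to obtain better equilibria. Najib and Perelli proposed making these payments with reward machines, and showed by example that such machines can outperform memoryless subsidy schemes in mean-payoff games. We study how large this advantage can be. Our main setting is a game with one agent and $m$ states, non-negative designer weights, and a per-step budget no smaller than the largest of these weights. Up to rounding losses, the largest factor by which reward machines beat subsidy schemes lies between the harmonic number $H_m$ and $1+\ln m$. Any fixed amount of memory leaves almost the same gap: machines with $k$ states can lose a factor $\Omega(\log m/(k\log\log m))$. A subsidy scheme with a logarithmic guarantee can be found in polynomial time, whereas the best one cannot be approximated within $(\ln m)^{1-\varepsilon}$ unless NP has quasi-polynomial algorithms. These results hold for both the best and the worst equilibrium. Finally, if any one of the three assumptions is dropped, the factor is infinite for every $k$.

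## 1 Introduction

The equilibria of a system of rational agents may serve its owner poorly. Equilibrium design [11] seeks to repair them through payments, leaving the rules of the system unchanged. Its original instrument is the *subsidy scheme*, which attaches a fixed payment to each state. Najib and Perelli [13] replace it with the *reward machine*, a finite automaton whose payments depend on the history. They measure the designer's satisfaction by a global mean payoff, net of payments, and give a one-agent example in which memory increases it.

Subsidy schemes are much easier to publish and operate, so it matters how much is lost by using them. In this paper, we study the worst-case ratio between the payoff attainable with arbitrary reward machines and that attainable with $k$-state machines. We call it the *price of bounded memory*. Subsidy schemes are the case $k=1$.

We mainly consider games with one agent, non-negative global weights, and a budget that covers the largest global weight. For such games with $m$ states, we show that the price of subsidy schemes lies between $H_m=1+\frac12+\dots+\frac1m$ and $1+\ln m$. These bounds differ by less than $0.43$ and do not depend on the weights. In the games witnessing the lower bound, no subsidy scheme improves the designer's payoff at all.

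One might expect a few memory states to remove this loss, since they suffice to stop all payments after a detected deviation. We show that they do not. For every fixed $k$, the price is within a factor $O(\log\log m)$ of the price for $k=1$. Furthermore, a second agent, negative global weights, or a small budget each make the price infinite.

Lack of memory also has a computational cost. In our main setting, an almost optimal reward machine is easy to compute. For subsidy schemes we give a logarithmic approximation algorithm, and prove that its guarantee is nearly the best possible unless NP has quasi-polynomial algorithms.

**Related work.** We take the model from [13], but use none of its theorems. That paper and [11] concentrate on decision problems and do not bound the advantage of memory. Paying an agent for as long as he follows a prescribed path, as in our Lemma 1, is a standard device; see [10] for incentives in mean-payoff games.

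A subsidy scheme resembles a hidden-action contract whose actions are the cycles of the game. Dütting, Roughgarden and Talgam-Cohen [7] bound the loss of simple contracts through the number of actions or the range of rewards or costs. None of these is polynomially bounded in $m$ here. Our Example 1 uses the equal-revenue principle behind their lower bounds, and Lemma 5 adapts their perturbation argument [8]. Balmaceda et al. [2] bound welfare loss through a likelihood ratio, under monotonicity assumptions that the cycles of a graph need not satisfy. Logarithmic guarantees are also known for the different problem of setting tolls in a network [14].

The closest hardness result is due to Bollini et al. [4]. For stochastic finite-horizon processes with hidden actions, they show that history-dependent contracts beat Markovian ones, and that the best Markovian contract is NP-hard to approximate within some constant. We obtain an almost logarithmic hardness factor in a deterministic model. In [3, 15] payments are attached to actions, and hardness comes from a budget or from unknown preferences.

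## 2 Preliminaries

In this section we recall the model of [13] and specialise it to one agent.

**Mean-Payoff Games.** A game $\mathcal G$ has a finite set of states, an initial state, and players $1,\dots,n$ whose joint action determines the next state. Each state $u$ has an integer weight $w_i(u)$ for each player $i$, and an integer global weight $g(u)$. Strategies are deterministic and finite-state, so outcomes are ultimately periodic. The payoff of player $i$ is the long-run average of $w_i$, and the global payoff is that of $g$.

**Nash Equilibrium.** A strategy profile is a Nash equilibrium if no player gains by changing his strategy alone. We write $\mathsf{bestNE}(\mathcal G)$ and $\mathsf{worstNE}(\mathcal G)$ for the supremum and infimum of the global payoff over equilibria. All games below have equilibria.

**Reward Machines.** A reward machine (RM) $\mathcal M$ has a finite set of memory states, an initial one, an update function $\delta(u,q)$ and a reward function $\tau(u,q)\in\mathbb N^n$. The game $\mathcal G\dagger\mathcal M$ is played on pairs $(u,q)$. When $\mathcal G$ moves from $u$ to $v$, it moves from $(u,q)$ to $(v,\delta(u,q))$. Its weights are $w_i(u)+\tau_i(u,q)$ and $g(u)-\sum_i\tau_i(u,q)$. A *$\beta$-RM* pays at most $\beta$ in total at each step. A *subsidy scheme* is an RM with one memory state, written as a function $\kappa$ on game states.

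**One-Agent Games.** With one player, a game is a directed graph with weights $w=w_1$ and $g$. We discard unreachable states, also in $\mathcal G\dagger\mathcal M$, and let $m$ be the number of states of $\mathcal G$. The *joint weight* is $f=w+g$. It is unaffected by payments. For a function $x$ on states, $x(P)$ is its sum over a path or set $P$, and $\bar x(C)=x(C)/|C|$ is its mean on a cycle $C$.

A simple cycle is *optimal* if it maximises the agent's mean weight. Since the period of an outcome decomposes into simple cycles, $\mathsf{bestNE}$ and $\mathsf{worstNE}$ are the largest and smallest mean global weight of an optimal cycle. We define
$$\lambda^*=\max_C\bar w(C),\qquad f^*=\max_C\bar f(C),\qquad \mathsf{sur}(\mathcal G)=f^*-\lambda^*,$$
and call the last quantity the *surplus*. We fix a simple cycle $C^*$ with $\bar f(C^*)=f^*$. All of these are computable in polynomial time [12].

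## 3 The Price of Bounded Memory

In this section, we define the quantity under study and give a first lower bound.

**Definition 1 (Standard instance).** A pair $(\mathcal G,\beta)$ is *standard* if $\mathcal G$ has one agent and $0\le g(u)\le\beta$ for every state $u$.

**Definition 2 (Price of bounded memory).** For $\Gamma\in\{\mathsf{best},\mathsf{worst}\}$, let $\mathsf{opt}^\Gamma_k(\mathcal G,\beta)$ be the supremum of $\Gamma\mathsf{NE}(\mathcal G\dagger\mathcal M)$ over $\beta$-RMs with at most $k$ states. Let $\mathsf{opt}^\Gamma_\infty$ be the supremum over all $\beta$-RMs. Then
$$\mathsf{price}^\Gamma_k(m)=\lim_{t\to\infty}\ \sup\ \frac{\mathsf{opt}^\Gamma_\infty(\mathcal G,\beta)}{\mathsf{opt}^\Gamma_k(\mathcal G,\beta)},$$
where the supremum ranges over standard instances with at most $m$ states and $\mathsf{opt}^\Gamma_\infty\ge t$.

The two values of $\Gamma$ correspond to the weak and strong problems of [13]. The limit discards the effect of rounding payments to integers. The numerator is essentially the surplus.

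**Lemma 1.** *In a standard instance, every RM satisfies $\mathsf{bestNE}(\mathcal G\dagger\mathcal M)\le\mathsf{sur}(\mathcal G)$. A $\beta$-RM with at most $m+1$ states and $\mathsf{worstNE}(\mathcal G\dagger\mathcal M)\ge\mathsf{sur}(\mathcal G)-1$ can be computed in polynomial time.*

*Proof.* Rewards are non-negative, so the agent earns at least $\lambda^*$ in equilibrium. The two payoffs sum to at most $f^*$, which gives the first claim.

If $\mathsf{sur}(\mathcal G)<1$, the designer pays nothing. Otherwise, let
$$p=\lfloor\lambda^*-\bar w(C^*)\rfloor+1\le\bar g(C^*)-\mathsf{sur}(\mathcal G)+1\le\beta.$$
Let $\pi$ follow a shortest path to $C^*$ and then repeat $C^*$. The machine remembers the next state of $\pi$. It pays $p$ at each step until the play leaves $\pi$, and nothing afterwards. The agent earns more than $\lambda^*$ on $\pi$ and at most $\lambda^*$ on any other play. He therefore follows $\pi$, and the designer earns $\bar g(C^*)-p\ge\mathsf{sur}(\mathcal G)-1$. ∎

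**Example 1.** A robot works at location $v_1$ and may rest at $v_2,\dots,v_m$, which are successively less attractive. The edges are $v_j\to v_{j+1}$ for $j<m$, and $v_j\to v_1$ for all $j$. The initial state is $v_1$. For a positive multiple $N$ of $m!$, set $g(v_1)=\beta=mN$, set $g=0$ elsewhere, and let
$$w(v_j)=N(H_m-H_{j-1})-g(v_j),\qquad\text{where }H_0=0.$$

**Lemma 2.** *In Example 1, $\mathsf{sur}(\mathcal G)=NH_m$. Moreover, $\Gamma\mathsf{NE}(\mathcal G)=\mathsf{opt}^\Gamma_1(\mathcal G,\beta)=N$ for both values of $\Gamma$.*

*Proof.* The simple cycles are $C_j=v_1\cdots v_j$. From $\sum_{i<j}H_i=jH_j-j$ we obtain
$$\bar f(C_j)=N(H_m-H_j+1),\qquad \bar g(C_j)=mN/j.$$
As $H_m-H_j\le(m-j)/j$, we have $\bar w(C_j)\le0$, with equality for $j=m$. Thus $\lambda^*=0$ and $f^*=NH_m$.

Suppose that $C_j$ is optimal under a subsidy scheme and gives the agent $\lambda$. Then $\lambda\ge N(H_m-H_j)$. For $j=m$ this says $\lambda\ge\lambda^*$. For $j<m$ it says $\lambda\ge w(v_{j+1})$, which holds because otherwise $C_{j+1}$ would be better. The designer therefore earns $\bar f(C_j)-\lambda\le N$. Without payments, every cycle gives her at least $N$. ∎

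## 4 Synthesis of Subsidy Schemes

In this section, we show that Example 1 is essentially the worst case. We fix a payoff $\lambda$ for the agent and subsidise $C^*$ as heavily as this permits. If the resulting scheme is poor, a certain dual value falls quickly as $\lambda$ grows. This cannot continue for long.

Fix a standard instance and let $\ell=|C^*|$. Let $g^*$ agree with $g$ on $C^*$ and vanish elsewhere. For a finite multiset $\mathcal C$ of simple cycles, let $\|\mathcal C\|$ be their total length and $\bigcup\mathcal C$ the set of states they visit. For an integer $\lambda\ge\lambda^*$, define
$$F_\lambda(\mathcal C)=\sum_{C\in\mathcal C}\bigl(w(C)-\lambda|C|\bigr)+g^*\Bigl(\bigcup\mathcal C\Bigr),\qquad F(\lambda)=\max_{\mathcal C}F_\lambda(\mathcal C).$$
The terms of the sum are non-positive integers, so the maximum exists. In a maximiser with the fewest cycles, each cycle contains a state of $C^*$ that no other cycle visits. Hence some maximiser has $\|\mathcal C\|\le m\ell$.

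**Lemma 3.** *For every integer $\lambda\ge\lambda^*$, one can compute in polynomial time a subsidy scheme $\kappa_\lambda\le g$ such that every maximiser $\mathcal C$ of $F_\lambda$ satisfies*
$$F(\lambda)\le\|\mathcal C\|\cdot\mathsf{bestNE}(\mathcal G\dagger\kappa_\lambda).$$

*Proof.* Build a network with nodes $u^-,u^+$ for each state $u$, and the following arcs:

- an uncapacitated arc $u^-\to u^+$ of profit $w(u)-\lambda$;
- a parallel arc of capacity $1$ and profit $w(u)-\lambda+g^*(u)$;
- an uncapacitated arc $u^+\to v^-$ of profit $0$ for each edge $u\to v$.

A feasible and bounded circulation problem with integer data has integral primal and dual optima of equal value, computable in polynomial time [16, Ch. 12]. Ours is bounded because $\lambda\ge\lambda^*$. Integral circulations decompose into simple cycles, so its value is $F(\lambda)$. The dual minimises $\sum_u y(u)$ subject to $y\ge0$ and
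$$\varphi(u^-)-\varphi(u^+)\ge w(u)-\lambda+\max\{0,\,g^*(u)-y(u)\},\qquad \varphi(u^+)\ge\varphi(v^-)\quad(u\to v).$$
An integral optimum has $y\le g^*$. Put $\kappa=\kappa_\lambda=g^*-y$. Summing the constraints around any cycle $C$ gives $w(C)+\kappa(C)\le\lambda|C|$. Therefore a maximiser $\mathcal C$ satisfies
$$F(\lambda)\le-\sum_{C\in\mathcal C}\kappa(C)+g^*\Bigl(\bigcup\mathcal C\Bigr)\le y\Bigl(\bigcup\mathcal C\Bigr)\le F(\lambda).$$
Equality holds throughout. So each $C\in\mathcal C$ gives the agent exactly $\lambda$, and is optimal under $\kappa$. Using $g\ge0$, we conclude that
$$\|\mathcal C\|\cdot\mathsf{bestNE}(\mathcal G\dagger\kappa)\ge\sum_{C\in\mathcal C}(g-\kappa)(C)=\sum_{C\in\mathcal C}\bigl(w(C)-\lambda|C|+g(C)\bigr)\ge F(\lambda).\qquad∎$$

**Algorithm 1** (input: a standard instance and an integer step $d\ge1$).

1. Let $\lambda_j=\lceil\lambda^*\rceil+jd$.
2. Compute $\kappa_{\lambda_j}$ for every integer $j$ with $0\le j\le\mathsf{sur}(\mathcal G)/d$.
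3. Return the scheme with the largest $\mathsf{bestNE}$.

**Theorem 4.** *Every standard instance has a subsidy scheme $\kappa\le g$ with*
$$\mathsf{bestNE}(\mathcal G\dagger\kappa)\ge\frac{\mathsf{sur}(\mathcal G)}{1+\ln m}-2.$$
*For rational $\varepsilon\in(0,1)$, a scheme meeting this bound with $(1-\varepsilon)\mathsf{sur}(\mathcal G)$ in the numerator can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Let $V\ge0$ be the $\mathsf{bestNE}$ value of the scheme returned by Algorithm 1. We claim that
$$\mathsf{sur}(\mathcal G)\le(V+d+1)(1+\ln m).\tag{1}$$
This is clear if $f^*-\lambda_0\le V$, so assume otherwise. Let $\mathcal C_j$ maximise $F_{\lambda_j}$, with $\|\mathcal C_0\|\le m\ell$. The candidate $\{C^*\}$ and Lemma 3 give
$$\ell(f^*-\lambda_j)\le F(\lambda_j)\le V\|\mathcal C_j\|.$$
In particular $V>0$. For $j\ge1$, evaluating $\mathcal C_j$ at $\lambda_{j-1}$ gives
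$$F(\lambda_{j-1})\ge F(\lambda_j)+d\|\mathcal C_j\|\ge(1+d/V)F(\lambda_j).$$
Now let $j$ be the largest integer with $\lambda_j\le f^*-V$. It lies in the range tried by the algorithm, and
$$\ell V(1+d/V)^j\le F(\lambda_0)\le Vm\ell.$$
Since $\ln(1+d/V)\ge d/(V+d)$, we get $jd\le(V+d)\ln m$. By the choice of $j$, we also have $f^*-\lambda^*<jd+V+d+1$. This proves (1).

The first statement is the case $d=1$. For the second, take $d=\max\{1,\lceil\varepsilon\,\mathsf{sur}(\mathcal G)/m\rceil\}$ and use $m\ge1+\ln m$. At most $1+m/\varepsilon$ schemes are tried. Each is evaluated by linear programming over circulations of total mass one, maximising first the agent's weight and then the global weight. ∎

To handle the worst equilibrium, we give the agent a small share of the designer's profit, as in [8].

**Lemma 5.** *In a standard instance, let $\kappa\le\beta$ be a subsidy scheme with $V=\mathsf{bestNE}(\mathcal G\dagger\kappa)>0$. One can compute in polynomial time a subsidy scheme $\kappa'\le\beta$ with $\mathsf{worstNE}(\mathcal G\dagger\kappa')\ge V-2\sqrt V$.*

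*Proof.* Let $a=w+\kappa$, $r=g-\kappa$, $t=\lceil\sqrt V\rceil$ and $\kappa'=\kappa+\lfloor r/t\rfloor$. At each state, $\kappa'$ lies between $\kappa$ and $g$. Let $C$ be optimal under $\kappa$ with $\bar r(C)=V$, and let $C'$ be optimal under $\kappa'$. Then
$$\bar a(C')+\bar r(C')/t\ge\bar a(C)+V/t-1\quad\text{and}\quad\bar a(C')\le\bar a(C).$$
Hence $\bar r(C')\ge V-t$. As $g-\kappa'\ge(1-1/t)r$, the designer earns at least $(1-1/t)(V-t)\ge V-2\sqrt V$ on $C'$. ∎

**Theorem 6.** *For every $m\ge1$ and both values of $\Gamma$,*
$$H_m\le\mathsf{price}^\Gamma_1(m)\le1+\ln m.$$

*Proof.* By Lemma 1, $\mathsf{opt}^\Gamma_\infty$ is within $1$ of the surplus. The lower bound follows from Lemma 2 as $N\to\infty$. The upper bound follows from Theorem 4 and Lemma 5, whose additive losses are $o(\mathsf{sur}(\mathcal G))$. ∎

## 5 Limits of Small Reward Machines

In this section, we construct games in which every small machine is poor. Here and in the next section, upper bounds on the designer's payoff are proved for arbitrary non-negative *real* rewards, without a budget. They are therefore preserved, in proportion, when all weights are scaled.

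Fix a one-agent game, a machine $\mathcal M$, and an optimal cycle $Z$ of $\mathcal G\dagger\mathcal M$. A *step* is an edge $(u,q)\to(v,q')$ of $Z$. It has *tail* $u$, *head* $v$ and *colour* $q'$. For steps $e,e'$, we write $e\leadsto e'$ if they have the same colour and $\mathcal G$ has an edge from the tail of $e$ to the head of $e'$. Let $\leadsto^*$ be the transitive closure of this reflexive relation.

A *segment* is a sequence of consecutive states of $Z$. The segment *between* $e$ and a later step $e'$ runs from the head of $e$ to the tail of $e'$. It is empty if $e=e'$. For a segment $P$, let $\tau(P)$ be the total reward paid along it, and let $\mathsf{net}(P)=g(P)-\tau(P)$.

**Lemma 7.** *Suppose that $\lambda^*\ge0$ and $e\leadsto^*e'$. Then the segment $J$ between $e$ and $e'$ satisfies $\mathsf{net}(J)\le f(J)$.*

*Proof.* Let $\lambda\ge0$ be the agent's payoff on $Z$. For a state $x$ of $\mathcal G\dagger\mathcal M$, let $\Phi(x)$ be the largest sum of $w+\tau-\lambda$ along a finite, possibly empty, path from $x$. It is finite because $Z$ is optimal. Every edge $x\to x'$ satisfies
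$$\Phi(x)\ge w(x)+\tau(x)-\lambda+\Phi(x').$$
Summing around $Z$ shows that equality holds on every step. Thus each step moves to a successor with the largest value of $\Phi$.

Write $\Phi(e)$ for the value at the state entered by $e$. If $e_1\leadsto e_2$, the state entered by $e_2$ is an available successor at $e_1$, so $\Phi(e_1)\ge\Phi(e_2)$. Consequently,
$$w(J)+\tau(J)=\lambda|J|+\Phi(e)-\Phi(e')\ge0.\qquad∎$$

Intuitively, the designer must reimburse the agent for any segment that he could skip unnoticed. By transitivity, she must also reimburse him for some costs that he could never avoid. Our constructions exploit this.

**Construction 1 (Gadget to game).** A *gadget* $X$ is an acyclic graph with weights $w\le0\le g$, an entry and an exit. Paths from the entry to the exit are called *full*, and every state must lie on one. Let $T$ be the number of states, and let $-L$ be the maximum of $w$ over full paths.

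The game $\mathcal G(X)$ starts at the entry, and joins the exit back to the entry through a path of $T$ new states. One new state has $w=L$. All other new weights are zero.

**Lemma 8.** *The game $\mathcal G(X)$ has $\lambda^*=0$. If some full path has $f\ge0$, its surplus is at least $L/(2T)$. If $B\ge0$ and every segment of $Z$ that is a full path of $X$ has $\mathsf{net}\le B$, the designer earns at most $B/T$ on $Z$.*

*Proof.* Every closed walk is a sequence of rounds, each consisting of a full path and the return path. A round has length between $T$ and $2T$. The return path contributes $L$ to both $w$ and $f$, and at most $0$ to $\mathsf{net}$. ∎

**Construction 2 (Two-row gadgets).** Fix an integer $b\ge12$. The gadget $X_0$ is a single state with $w=0$ and $g=1$. For $r\ge1$, the gadget $X_r$ consists of a *gate* state and $2b$ copies of $X_{r-1}$. These form an upper row $U_1,\dots,U_b$ and a lower row $D_1,\dots,D_b$. We call $U_y,D_y$ *column* $y$. We add edges

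- from the gate to the entry of $U_1$;
- from the exit of each copy to the entry of the next copy in its row;
- from every state of $U_i$ to every state of $D_j$, whenever $j\le i$. These are the *crossing* edges.

The entry of $X_r$ is the gate, and its exit is the exit of $D_b$. The gate has $g=0$. Its weight $w$ is the integer that makes the maximum of $f$ over full paths of $X_r$ equal to $b^r$.

A path in $X_r$ uses at most one crossing edge. It meets each of the $2b$ copies in at most one subpath, called a *piece*. Every piece is full in its copy, except possibly the first, the last, and the two at the crossing edge.

**Lemma 9.** *In $X_r$, every full path has $w\le-r(b-1)^r$, and every path has $f\le3b^r$.*

*Proof.* Both claims hold for $r=0$, and we proceed by induction. A full path can traverse all $2b$ copies and collect joint weight $b^{r-1}$ in each. Hence the gate has $w\le-b^r$.

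A full path crossing from $U_i$ to $D_j$ has at least $(i-1)+(b-j)\ge b-1$ full pieces. Its weight $w$ is therefore at most $-b^r-(r-1)(b-1)^r\le-r(b-1)^r$.

Any path has at most four pieces that are not full, so it has $f\le2b\cdot b^{r-1}+4\cdot3b^{r-1}\le3b^r$. ∎

When $b$ is large compared with $r$, the agent's unavoidable cost is thus of order at least $rb^r$. The next lemma limits the designer to order $b^r$ per memory state.

**Lemma 10.** *Let $P$ be a segment of an optimal cycle of $\mathcal G(X_h)\dagger\mathcal M$ that lies in a copy of $X_r$. If the steps within $P$ have at most $c$ colours, then*
$$\mathsf{net}(P)\le(c+1)(b+16)^r.$$

*Proof.* We use induction on $r$, the case $r=0$ being immediate. Put $B=(b+16)^{r-1}$. The gate contributes at most $0$. If $P$ has no crossing edge, it has at most $b$ pieces, and the claim follows. Otherwise, let $e$ be its crossing step, from $U_i$ to $D_j$, and let $\mu$ be its colour. In particular $c\ge1$.

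*Choosing a segment.* Consider $e$ together with the steps of colour $\mu$ that lie within pieces in columns $j,\dots,i$. Let $e^-$ be the earliest of these steps and $e^+$ the latest. Let $i'$ be the column of $e^-$, with $i'=i$ if $e^-=e$. Let $j'$ be the column of $e^+$, with $j'=j$ if $e^+=e$. The crossing edges give $e^-\leadsto e\leadsto e^+$.

Suppose that, in some column $y$ with $j'<y<i'$, the upper and lower pieces contain steps of a common colour. In that case we replace $e^-$ and $e^+$ by these two steps, and set $i'=j'=y$. The crossing edges from $U_y$ to $D_y$ then give $e^-\leadsto e^+$.

In either case, the following hold:

1. $e^-\leadsto^*e^+$, and both $i'$ and $j'$ lie in $[j,i]$.
2. Upper pieces in columns $j\le y<i'$, and lower pieces in columns $j'<y\le i$, contain no step of colour $\mu$.
3. The two pieces in any column $j'<y<i'$ have no colour in common.

Let $J$ be the segment between $e^-$ and $e^+$. By Lemma 7, we can bound $\mathsf{net}(P)$ by charging $f$ to the states in $J$ and $\mathsf{net}$ to the remaining states.

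*Ordinary columns.* We show that a column $y\notin\{i,j,i',j'\}$ is charged at most $(c+1)B$. If $y<j$ or $y>i$, it has at most one piece. That piece lies outside $J$, so the induction hypothesis applies.

If $j<y<i$, each piece of the column is of one of two kinds:

- It lies inside $J$. Then it is full, and is charged at most $b^{r-1}\le B$.
- It lies outside $J$. Then it avoids $\mu$ by item 2, and is charged at most $cB$.

This gives the bound unless there are two pieces outside $J$. In that case $j'<y<i'$. By items 2 and 3, their numbers of colours satisfy $c_1+c_2\le c-1$. Their total charge is at most $(c_1+1)B+(c_2+1)B\le(c+1)B$.

*Exceptional columns.* A piece in column $i$, $j$, $i'$ or $j'$ splits into at most one subpath outside $J$ and one inside. By induction and Lemma 9, it is charged at most $(c+1)B+3B\le\frac52(c+1)B$. Each of these at most four columns is therefore charged at most $5(c+1)B$.

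Summing over all columns gives $\mathsf{net}(P)\le(b+16)(c+1)B$. ∎

**Theorem 11.** *For every $h\ge1$, there is a one-agent game $\mathcal G_h$ with $g\ge0$, positive surplus and at most $4(34h)^h$ states, such that for all $k$, every $k$-state RM satisfies*
$$\mathsf{bestNE}(\mathcal G_h\dagger\mathcal M)\le\frac{6(k+1)}{h}\,\mathsf{sur}(\mathcal G_h).$$
*Consequently, for both values of $\Gamma$ and uniformly in $k$,*
$$\frac{(1-o(1))\ln m}{6(k+1)\ln\ln m}\le\mathsf{price}^\Gamma_k(m)\le1+\ln m.$$

*Proof.* Take $b=17h$ and $\mathcal G_h=\mathcal G(X_h)$. Then $T\le2(2b)^h$, and $L\ge h(b-1)^h$ by Lemma 9. Moreover,
$$(b+16)^h\le e^{17/16}(b-1)^h\le3L/h.$$
By Lemmas 8 and 10, the designer earns at most $3(k+1)L/(hT)$, while the surplus is at least $L/(2T)$. This proves the first claim.

Scaling the weights, setting $\beta=\max g$ and applying Lemma 1, we get $\mathsf{price}^\Gamma_k(m)\ge h/(6(k+1))$ whenever $m\ge4(34h)^h$. The largest such $h$ is $(1-o(1))\ln m/\ln\ln m$. The upper bound follows from Theorem 6. ∎

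The logarithmic upper bound needs every part of Definition 1. We prove the following in Appendix A.

**Theorem 12.** *Relax Definition 1 in any one of three ways: allow negative global weights, allow two agents, or allow $\beta<\max g$. Then, for every $k$, there is an instance with $\mathsf{opt}^{\mathsf{best}}_k\le0<\mathsf{opt}^{\mathsf{worst}}_\infty$. The latter value can be made arbitrarily large by scaling.*

## 6 Approximating Optimal Subsidy Schemes

Theorem 4 compares a subsidy scheme with the best reward machine. In this section, we show that an efficient algorithm can hardly do better even when it is compared only with the best subsidy scheme.

**Theorem 13.** *For both values of $\Gamma$, approximating $\mathsf{opt}^\Gamma_1$ on standard instances within any constant factor is NP-hard. For every $\varepsilon\in(0,1)$, there is no polynomial-time approximation within $(\ln m)^{1-\varepsilon}$ unless $\mathsf{NP}\subseteq\mathsf{DTIME}(2^{\mathrm{polylog}\,n})$. Both statements remain true if a fixed additive error is also allowed.*

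*Proof.* By the PCP theorem [1, 5], there is an $\eta>0$ for which it is NP-hard to distinguish satisfiable 3CNF formulae from those in which every assignment falsifies at least an $\eta$ fraction of the clauses. Call the latter *far from satisfiable*. Take a formula with $n\ge2$ clauses and an integer $h\ge2$, and let $t=\lceil(\ln h)/\eta\rceil$.

We first apply the construction of [9]. There are $A=n^t$ linearly ordered *classes*, one for each $t$-tuple of clauses. A *vertex* of a class selects one literal from each clause of the tuple, with no two complementary. Two vertices *conflict* if they contain complementary literals.

If the formula is satisfiable, we can choose one vertex per class without conflicts. Conversely, conflict-free vertices extend to an assignment that satisfies their tuples. So, if the formula is far from satisfiable, any conflict-free set of vertices from distinct classes has size at most $(1-\eta)^tA\le A/h$.

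*The game.* The gadget $Y_0$ is a single state with $w=0$ and $g=A+1$. For $1\le r\le h$, the gadget $Y_r$ contains:

- an entry with $w=-(A-1)$ and $g=0$, and an exit with $w=g=0$;
- a copy $Y^v$ of $Y_{r-1}$ for each vertex $v$;
- a *marker* $z_v$ with $w=-(h+1)A$ and $g=hA$, for each $v$ outside the last non-empty class.

The entry leads to the entry of every $Y^v$. The exit of $Y^v$ leads to the exit of $Y_r$, and to $z_v$ if it exists. For each $v'$ in a later class than $v$, the marker $z_v$ leads to the entry of $Y^{v'}$. It also leads to $z_{v'}$ if that marker exists and $v,v'$ conflict.

A full path of $Y_r$ traverses copies $Y^{v_1},\dots,Y^{v_p}$ from distinct classes, where $1\le p\le A$. It visits $p-1+q$ markers, where $q$ counts its marker-to-marker edges. By induction, its joint weight is at most
$$-(A-1)+p(A+1)-A(p-1+q)=p+1-qA\le A+1.$$
The maximum of $w$ over full paths is $-r(A-1)$, attained with $p=1$. We use the game $\mathcal G(Y_h)$, for which $L=h(A-1)$.

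*Satisfiable formulae.* Choose one vertex per class without conflicts. In each copy of $Y_r$, let $\kappa$ pay $(h+1)A+(r-1)(A-1)\le2hA$ at the markers of the chosen vertices. Each paid marker then has weight $(r-1)(A-1)$ for the agent.

We claim that every full path of $Y_r$ has $w+\kappa\le-r(A-1)$. A paid marker is immediately preceded either by an unpaid marker or by a full path of a copy of $Y_{r-1}$. By induction, either one offsets its weight. The entry and the last copy contribute at most $-r(A-1)$ together, and all remaining copies and markers contribute at most $0$. This proves the claim.

The path that recursively visits all chosen copies attains equality and has $f=A+1$. Its cycle is therefore optimal and gives the agent $0$. The designer earns at least $L/(2T)\ge hA/(4T)$ on it.

*Formulae far from satisfiable.* Fix a subsidy scheme and an optimal cycle, so that all steps have the same colour. We claim that every segment $P$ that is a full path of a copy of $Y_r$ satisfies
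$$\mathsf{net}(P)\le2A+rA/h.$$
This holds for $r=0$. For $r\ge1$, let $e_0$ be the first step of $P$. The entry and exit contribute at most $0$. There are two cases.

1. Suppose that $q\ge1$ or $p-1\le A/h$. The step $e'$ entering $Y^{v_p}$ satisfies $e_0\leadsto e'$. The segment between them has $f\le p-1-qA\le A/h$. Lemma 7 and the induction hypothesis for $Y^{v_p}$ give the claim.
2. Otherwise $q=0$, and some $v_i,v_j$ with $i<j<p$ conflict. Let $e_1$ be the step leaving $z_{v_i}$, let $e_2$ be the step entering $z_{v_j}$, and let $e_3$ be the last step of $P$. Then $e_0\leadsto e_1\leadsto e_2\leadsto e_3$. Lemma 7 gives $\mathsf{net}(P)\le p(A+1)-A(p-1)\le2A$.

By Lemma 8, the designer earns at most $3A/T$.

*The gap.* Multiply all weights by $16T$ and set $\beta=32hAT$, which gives a standard instance. For a satisfiable formula, $\mathsf{opt}^{\mathsf{best}}_1\ge4hA\ge16$, so $\mathsf{opt}^{\mathsf{worst}}_1\ge2hA$ by Lemma 5. For a formula far from satisfiable, both values are at most $48A$. The gap is thus $h/24$. Further scaling makes any fixed additive error negligible.

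There are at most $(3n)^t$ vertices, so the instance has size and construction time $n^{O(h\log h)}$. Constant $h$ gives the first statement. For the second, take $a=\lceil2/\varepsilon\rceil$ and $h=\lceil(\log_2n)^a\rceil$, with $n$ large. The reduction is then quasi-polynomial and $\ln m=O(h^{1+2/a})$. Hence $(\ln m)^{1-\varepsilon}=o(h)$. ∎

## 7 Conclusion

In this paper, we measured the advantage of reward machines over incentives with little or no memory. For one agent, non-negative global weights and a budget covering those weights, the price of subsidy schemes is $\ln m+O(1)$. The price of any fixed amount of memory is $(\ln m)^{1-o(1)}$. In the same setting, the best subsidy scheme admits a logarithmic approximation, and essentially no better one under a standard complexity assumption. If any of the three conditions is dropped, bounded memory guarantees no positive fraction of the optimum.

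**Future work.** For fixed $k\ge2$, our bounds differ by a factor of order $\log\log m$, and we have not determined the true order. We also do not know whether the upper bound can be improved to $O(1+(\log m)/k)$, or whether Theorem 13 extends to every fixed $k$. Finally, it would be interesting to measure the price of bounded memory for dynamic taxation schemes [6].

## A Appendix

### A.1 Proof of Theorem 12

Let $\mathcal G$ be the game of Theorem 11 with $h=12(k+1)$, scaled so that its surplus $S$ is an even integer with $S\ge6$. Set $\beta=\max g$. Machines with $k$ states earn at most $S/2$ in $\mathcal G$. The machine of Lemma 1 earns at least $S-1$, and pays at most $\beta-S+1$ per step.

*Negative weights.* Subtract $S/2$ from every global weight. Equilibria are unchanged, and the two payoff bounds become $0$ and $S/2-1$.

*Two agents.* Add an initial state at which agent 2 chooses between entering $\mathcal G$ and entering an absorbing state. Both new states have all weights zero. Agent 2 has no other choices, and has weight $-S/2$ throughout $\mathcal G$.

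Consider an equilibrium under a $k$-state machine. If it reaches the absorbing state, the designer earns at most $0$. Otherwise, agent 2 is paid at least $S/2$ on average, since he could secure $0$ by staying out. Agent 1 plays optimally in $\mathcal G$ against the $k$-state machine formed by his own rewards, so the mean of $g-\tau_1$ is at most $S/2$. Again the designer earns at most $0$.

Now use the machine of Lemma 1 for agent 1, and pay agent 2 the amount $S/2+1$ at every state of $\mathcal G$. This respects the budget. In equilibrium, agent 2 enters and agent 1 follows the prescribed path. The designer earns at least $S/2-2>0$.

*Small budget.* Take two states $u,v$, with initial state $u$ and edges $u\to u$, $u\to v$ and $v\to u$. Let $\beta=1$, $w(u)=g(u)=0$, $w(v)=-(2k+1)$ and $g(v)=2k+3$.

Under a $k$-state machine, simple cycles of the product have length at most $2k$. Those that visit $v$ give the agent a negative payoff, whereas staying at $u$ gives him at least $0$. So no optimal cycle visits $v$, and the designer earns at most $0$.

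A larger machine can pay $1$ per step for as long as the play follows $(u^{2k+1}v)^\omega$. This play gives both the agent and the designer $1/(2k+2)$, while any other play gives the agent at most $0$.

All three arguments remain valid when the weights, the budget and the exhibited rewards are multiplied by a common positive integer. ∎
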